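\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\trn}{^{\scriptscriptstyle\top}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\ep}{\varepsilon}
\newcommand{\Diag}{\mathrm{Diag}}

\title{A size-independent data-rate theorem for the remote state estimation of large networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restoration entropy is the data rate above which a remote observer can keep its error within a constant multiple of the initial error. In a network, this constant can grow exponentially with the number of subsystems. We determine the rate per state variable that is needed for a constant independent of the size. The result holds for discrete-time nonlinear networks on arbitrary graphs of bounded degree, with uniformly bounded first and second derivatives. This rate can be positive when the restoration entropy of every finite network is zero. It is necessary even for a central coder with exact measurements. Any larger rate suffices for sensors that each measure one noisy variable and overhear a shared noiseless channel, with local update rules and a decoder that runs in linear time. The rate is also an infimum over local, uniformly bounded Riemannian metrics. For linear networks, it is the robust envelope of the classical sum over the unstable eigenvalues, and it is approached by arbitrarily small sparse perturbations of bounded range.
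\end{abstract}

\section{Introduction}

Platoons, swarms and many other networked control systems consist of small subsystems that interact with a few neighbors and report over the same channel. The designer of such a system needs to know how many bits per subsystem it takes to monitor it, with a guarantee that does not deteriorate as subsystems are added.

For a system of fixed size there is a sharp theory. Consider
\[
 x(t+1)=\phi(x(t)),\qquad x(0)\in K\subset\R^N,
\]
where $K$ is compact, forward-invariant and the closure of its interior. The system is \emph{regularly observed} if a small initial error $\delta$ never grows beyond $G\delta$. We call $G$ the \emph{gain}. Matveev and Pogromsky \cite{MPo,MP2} showed that the critical data rate for this task is the restoration entropy
\begin{equation}\label{eq_hres}
 h_{\res}(\phi)=N\lim_{T\to\infty}h_T(\phi),\qquad
 h_T(\phi):=\frac1{NT}\sup_{x\in K}\sum_{i=1}^N\log^+\alpha_i(\rmD\phi^T(x)),
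\end{equation}
where the $\alpha_i$ are singular values. For a linear system this is the classical sum $\sum\log^+|\lambda_i|$ over the eigenvalues \cite{TM}. If the Jacobians are invertible, then $h_{\res}=\inf_P\Sigma(P)$, where $P$ runs through the Riemannian metrics on $K$ and $\Sigma(P)$ is the maximal one-step logarithmic volume growth in the metric $P$ \cite{KPM}.

Kawan, Hafstein and Giesl \cite{KHG} discovered that $\Sigma$ is geodesically convex, and they minimized it over conformal metrics for systems of dimension two and three. They name three obstacles to going further. The success of conformal metrics might be a low-dimensional effect, each step requires a nonconvex maximization over $K$, and the resulting coder has to compute coverings by balls in real time. All three become severe in a large network.

There is a fourth obstacle, which concerns the quantity $h_{\res}$ itself. Take the chain
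\begin{equation}\label{eq_chain}
 x_1(t+1)=0,\qquad x_i(t+1)=2x_{i-1}(t),\quad i=2,\ldots,N.
\end{equation}
All eigenvalues vanish, so $h_{\res}=0$. Yet without communication an error $\delta$ at the head of the chain arrives at its tail as $2^{N-1}\delta$. The classical limit therefore says little about what a long chain needs.

In this paper we prove a data-rate theorem in which no constant depends on $N$. We consider discrete-time systems whose interaction graph has bounded degree and whose first and second derivatives are uniformly bounded. No symmetry or growth condition is imposed on the graph, and the Jacobians may be singular. For a sequence $(\phi_m)$ of such systems, the decisive quantity is
\begin{equation}\label{eq_hstar}
 h_*:=\lim_{T\to\infty}\ \limsup_{m\to\infty}\ h_T(\phi_m),
\end{equation}
in which the limit over the size is taken before the limit over time. For \eqref{eq_chain} we have $h_T=1-T/N$ when $T\le N$, and so $h_*=1$.

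Our main result, Theorem \ref{thm_main}, identifies $h_*$ in three ways.
\begin{itemize}
\item It is the critical rate per state variable for a gain independent of the size. Lower rates fail even if one coder sees the exact state of the whole network and only the root mean square error counts.
\item It is also the critical rate for \emph{local observers}. Here each sensor measures one variable and overhears the shared channel, the updates at a node use data from a bounded neighborhood, and the error is bounded at every node in the presence of disturbances and measurement noise. Decoding takes $O(N)$ operations and involves no coverings.
\item It is the infimum of the asymptotic value of $\Sigma(P)/N$ over uniformly bounded metrics that couple only nearby variables and depend only on nearby states.
\end{itemize}
These statements follow from explicit inequalities for a single finite network.

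For linear networks, $h_*$ is also forced by robustness alone, whatever gain is tolerated. Theorem \ref{thm_robust} shows that an arbitrarily small perturbation, with boundedly many entries per row and of bounded range, raises $\frac1N\sum\log^+|\lambda_i|$ almost to $h_*$. No sufficiently small perturbation raises it appreciably above $h_*$. If the matrices have a limit in the sense of moments, the classical formula holds for $h_*$ with the Brown measure of the limit in place of the eigenvalues. Finally, for homogeneous nonlinear lattices we show that $h_*$ does not depend on the boundary conditions, and that below $h_*$ the gain grows at least exponentially in the side length.

Section \ref{sec_prelim} fixes the notation and the model. Section \ref{sec_coding} contains the coding lemma on which the observer rests, and Section \ref{sec_main} proves the data-rate theorem. Linear networks are treated in Section \ref{sec_linear}, lattices in Section \ref{sec_examples}. Section \ref{sec_future} lists open problems.

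\subsection{Relations to other work}

The closest work on large networks is that of Matveev, Proskurnikov, Pogromsky and Fridman \cite{MPPF}, who derive upper bounds on observation rates from properties of the subsystems by a small-gain argument. Rate regions for a fixed number of subsystems are studied in \cite{MS,KD}. The method of \cite{KHG} has been developed further in \cite{Lea}, and richer classes of certificates are optimized in \cite{AR,PG}, again for systems of fixed dimension. We know of no earlier exact rate for a gain that is independent of the size.

Entropy per unit volume has been studied for extended systems by Ruelle \cite{Rue} and by Collet and Eckmann \cite{CE}. The effect in \eqref{eq_chain} is known as convective instability \cite{DK}, and the related fragility of the spectrum is a central theme of \cite{TE}. \'Sniady \cite{Sni} proved that a small Gaussian perturbation moves the eigenvalues of a large matrix to the Brown measure; see also \cite{GWZ}. Such a perturbation couples every pair of variables and destroys the network structure. The perturbations in Theorem \ref{thm_robust} are sparse and local, on every graph.

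We borrow several tools. Predicting a variable from some nearby earlier ones is the idea of Vecchia's approximation \cite{Vec}. Localizing an inverse by polynomial approximation goes back to \cite{DMS}, and the integer code we use is due to Golomb \cite{Gol}. Adapted metrics were built from geometric means by Bochi and Navas \cite{BNa,Boc} and in \cite{KPM}. Our variant relies on monotonicity of the mean and needs no inverse Jacobians. In Section \ref{sec_linear} we use Gurvits' method of stable polynomials \cite{Gur}, which was applied to determinants under partition constraints by Nikolov and Singh \cite{NS}.

\section{Preliminaries}\label{sec_prelim}

\subsection{Notation and definitions}

Logarithms have base $2$, and $\log^+s=\log\max\{1,s\}$. We write $|\cdot|_p$ for the $\ell^p$-norm and $\|\cdot\|_p$ for the induced matrix norm. Symmetric matrices are ordered as quadratic forms. For a matrix $M$ with singular values $\alpha_1(M)\ge\alpha_2(M)\ge\ldots$, put
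\[
 \omega(M):=\prod_i\max\{1,\alpha_i(M)\}=\max_{k\ge0}\|\wedge^kM\|_2 .
\]
The second expression shows that $\omega(MM')\le\omega(M)\omega(M')$, and that $\omega(M)$ bounds the modulus of every minor of $M$. For $N\times N$ matrices,
\begin{gather}
 \log\omega(M)\le\tfrac12\log\det(I+MM\trn)\le\log\omega(M)+\tfrac N2,\label{eq_omega_det}\\
 |\log\omega(M)-\log\omega(M')|\le2N\|M-M'\|_2 .\label{eq_omega_lip}
\end{gather}
The last inequality holds because each singular value is $1$-Lipschitz and $\log^+$ is $2$-Lipschitz.

Let a graph on $V=\{1,\ldots,N\}$ be given, with distance $d$. If its degrees are at most $D$, a ball of radius $R$ has at most $(D+1)^R$ nodes. A matrix $M$ has \emph{range} $R$ if $M_{ij}=0$ for $d(i,j)>R$. A matrix function $M(x)$ is \emph{$R$-local} if it has range $R$ and its $i$-th row depends only on the $x_j$ with $d(i,j)\le R$. The product of an $R$-local and an $R'$-local function is $(R+R')$-local, and the transpose of an $R$-local function is $2R$-local.

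\subsection{Means of positive matrices}

On the space $\SC^+_N$ of positive definite matrices, the geodesic from $p$ to $q$ is
\begin{equation}\label{eq_geod}
 p\#_\theta\,q=p^{\frac12}\bigl(p^{-\frac12}qp^{-\frac12}\bigr)^\theta p^{\frac12},\qquad\theta\in[0,1].
\end{equation}
It is monotone in $p$ and $q$, it commutes with the congruences $p\mapsto a\trn pa$ for invertible $a$, and $\det(p\#_\theta\,q)=(\det p)^{1-\theta}(\det q)^\theta$; see \cite{KA,Bha}. Define
\[
 \Gamma(q_1):=q_1,\qquad \Gamma(q_1,\ldots,q_s):=\Gamma(q_1,\ldots,q_{s-1})\#_{1/s}\,q_s .
\]
Then $\det\Gamma(q_1,\ldots,q_s)=\prod_j(\det q_j)^{1/s}$. Moreover, for $q_j,q_j'\in\SC^+_N$ and every square matrix $a$,
\begin{equation}\label{eq_transformer}
 a\trn q_ja\le q_j'\ \text{ for all }j\quad\Longrightarrow\quad a\trn\,\Gamma(q_1,\ldots,q_s)\,a\le\Gamma(q_1',\ldots,q_s').
\end{equation}
For invertible $a$ this is immediate. For singular $a$, replace $q_j'$ by $q_j'+\ep I$, approximate $a$ by invertible matrices, and let $\ep\to0$.

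\subsection{Sparse systems and the remote state estimation problem}

We treat each scalar state variable as a node. A subsystem with several variables is then a group of adjacent nodes.

\begin{definition}
Let $D\ge1$ and $L\ge2$. A \emph{$(D,L)$-sparse system} consists of a graph on $V$ with degrees at most $D$, a $C^1$-map $\phi:\R^N\to\R^N$, and a nonempty set $K\subset\R^N$ with the following properties:
\begin{itemize}
\item $\phi(K)\subset K$, and $K$ is the closure of its interior.
\item $\phi_i$ depends only on the $x_j$ with $d(i,j)\le1$.
\item For $p\in\{2,\infty\}$ and all $x,x'$, we have $\|\rmD\phi(x)\|_p\le L$ and $\|\rmD\phi(x)-\rmD\phi(x')\|_p\le L|x-x'|_\infty$.
\end{itemize}
\end{definition}

The last condition holds if the first and second partial derivatives of the $\phi_i$ are bounded by $L/(D+1)^2$. We do not require $K$ to be compact, so that linear systems on $K=\R^N$ are included. In all cases we define $h_T$ and $h_{\res}$ by \eqref{eq_hres}.

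Write $A_t(x):=\rmD\phi^t(x)$. This function is $t$-local, and the chain rule gives
\begin{equation}\label{eq_bounds}
 \|A_t(x)\|_p\le L^t,\qquad\|A_t(x)-A_t(x')\|_p\le L^{2t}|x-x'|_\infty\qquad(p=2,\infty).
\end{equation}
The sequence $Th_T(\phi)=\frac1N\sup_K\log\omega(A_T)$ is subadditive, and $0\le h_T\le\log L$. Subadditivity is preserved under $\limsup_m$. Hence the limit in \eqref{eq_hstar} exists and equals the infimum over $T$.

For a Riemannian metric $P\in C^0(K,\SC_N^+)$ we put, as in \cite{KHG},
\[
 \Sigma^P(x):=\log\omega\bigl(P(\phi(x))^{\frac12}A_1(x)P(x)^{-\frac12}\bigr),\qquad\Sigma(P):=\sup_{x\in K}\Sigma^P(x).
\]

A channel of \emph{rate} $c\ge0$ carries $\lfloor cN(t+1)\rfloor-\lfloor cNt\rfloor$ bits in step $t$, which arrive without error at time $t+1$. Thus rates are counted per state variable, and any $T$ consecutive steps carry at least $\lfloor cNT\rfloor$ bits. All parties know the system, the accuracy $\delta$ and the initial estimate $\hat x(0)$. The estimate $\hat x(t)$ is a function of these data and of the bits received. We always assume
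\[
 x(0),\hat x(0)\in K,\qquad|x(0)-\hat x(0)|_\infty\le\delta .
\]
We prove the lower bound for a weak notion of observation and the upper bound for a strong one.

\begin{definition}\label{def_weak}
The system is \emph{observable with rate $c$ and gain $G\ge1$} if, for every sufficiently small $\delta>0$, there are a decoder and a coder with access to the exact full state such that all undisturbed trajectories satisfy
\[
 N^{-\frac12}|x(t)-\hat x(t)|_2\le G\delta\quad\text{for all }t\ge0 .
\]
\end{definition}

\begin{definition}\label{def_strong}
A \emph{local observer} with period $T$ and radius $R$ produces points $\xi^0=\hat x(0),\xi^1,\xi^2,\ldots$ as follows. At time $kT$, $k\ge1$, node $i$ measures $x_i(kT)$. During the next $T$ steps the nodes send one binary word each, in a fixed order.
\begin{itemize}
\item The word of node $i$ depends only on its measurement, on the $\xi^{k-1}_j$ with $d(i,j)\le R$, and on the words sent earlier in this period by nodes within distance $R$.
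\item The number $\xi_i^k$ depends only on the $\xi_j^{k-1}$ and the current words of the nodes $j$ with $d(i,j)\le R$.
\end{itemize}
The estimate is $\hat x(t)=\phi^t(\xi^0)$ for $t<T$, and $\hat x(t)=\phi^{t-kT}(\xi^k)$ for $(k+1)T\le t<(k+2)T$. The observer has \emph{gain $G$ at accuracy $\delta$} if $|x(t)-\hat x(t)|_\infty\le G\delta$ for all $t$, whenever the measurement errors are at most $\delta$ and
\[
 x(t)\in K,\qquad|x(t+1)-\phi(x(t))|_\infty\le\delta\qquad\text{for all }t .
\]
\end{definition}

The points $\xi^k$ are functions of $\hat x(0)$ and of the channel content. A sensor can therefore obtain what it needs by listening to the channel and running the decoder. No measurement is passed between sensors in any other way.

\section{The central coding lemma}\label{sec_coding}

After one period, the quantized prediction error is an integer point in an ellipsoid $\{y:y\trn H^{-1}y\le2N\}$, where $H$ has bounded range. Counting suggests that $\frac12\log\det H+O(N)$ bits should describe it. Quantizing along the principal axes would be a global operation, while coding each coordinate separately can waste a fixed fraction of the bits. The following lemma attains the determinant by local operations, on any graph of bounded degree.

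\begin{lemma}\label{lem_coding}
For all $D,\rho,\kappa\ge1$ there is an $R$ such that every graph with degrees at most $D$ has an ordering of its nodes with the following property. Given a symmetric matrix $H$ of range $\rho$ with $I\le H\le\kappa I$, every $y\in\Z^N$ can be encoded by binary words $w_i$, $i\in V$, such that:
\begin{enumerate}
\item[(i)] The integer $y_i$ and the word $w_i$ determine each other, given the entries of $H$ and the preceding words within distance $R$ of $i$. The word $w_i$ belongs to a prefix-free code that depends only on these entries of $H$.
\item[(ii)] If $y\trn H^{-1}y\le2N$, the total length of the words is at most $\frac12\log\det H+7N$.
\end{enumerate}
For $y$ as in (ii), encoding and decoding take at most $C(D,\rho,\kappa)N$ arithmetic operations.
\end{lemma}

\begin{proof}
\emph{Step 1: the ordering.} Choose a real polynomial $p_1$ with $|p_1(s)-1/s|\le1/(2\kappa^2)$ on $[1,\kappa]$, and put $\rho_1:=\rho(\deg p_1+2)$. A greedy coloring splits $V$ into at most $\chi:=(D+1)^{\rho_1}$ classes such that distinct nodes of one class have distance greater than $\rho_1$. We order the nodes class by class. Having fixed $\chi$, choose a second real polynomial $p_2$ with
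\[
 |p_2(s)-1/s|\le(2\kappa^3\chi)^{-\frac12}\quad\text{on }[1,\kappa],
\]
and put $\rho_2:=\rho(\deg p_2+1)$.

\emph{Step 2: block elimination.} For a class $S$, let $J$ be the union of the preceding classes, and define
\[
 B_S:=H_{SJ}H_{JJ}^{-1},\qquad Z_S:=H_{SS}-H_{SJ}H_{JJ}^{-1}H_{JS},\qquad r^0_S:=y_S-B_Sy_J .
\]
Terms involving $J$ vanish for the first class. The block Cholesky factorization of $H$ gives
\begin{equation}\label{eq_cholesky}
 \det H=\prod_S\det Z_S,\qquad y\trn H^{-1}y=\sum_S(r^0_S)\trn Z_S^{-1}r_S^0 .
\end{equation}
We have $Z_S\ge I$, since $Z_S^{-1}$ is a principal submatrix of the inverse of a principal submatrix of $H$.

The spectrum of $H_{JJ}$ lies in $[1,\kappa]$, and $\|H_{SJ}\|_2\le\kappa$. Hence
\[
 \tilde Z_S:=H_{SS}-H_{SJ}\,p_1(H_{JJ})H_{JS}
\]
satisfies $\|\tilde Z_S-Z_S\|_2\le\frac12$, and so $\frac12Z_S\le\tilde Z_S\le\frac32Z_S$. This matrix has range $\rho_1$. By the choice of the classes, it is therefore diagonal. Let $b_i$ be the least integer with $4^{b_i}\ge2(\tilde Z_S)_{ii}$. Then $b_i\ge0$ and
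\begin{equation}\label{eq_diag}
 Z_S\le\Diag(4^{b_i})_{i\in S}\le12Z_S .
\end{equation}

\emph{Step 3: the words.} Put $\tilde B_S:=H_{SJ}\,p_2(H_{JJ})$. For $i\in S$, let $r_i\in\Z$ be the difference between $y_i$ and the integer nearest to $(\tilde B_Sy_J)_i$, with a fixed rule for ties. The word $w_i$ consists of a sign bit, the number $\lfloor|r_i|/2^{b_i}\rfloor$ in unary with a terminating bit, and the $b_i$ bits of the remainder. For given $b_i$ this code is prefix-free, and the length of $w_i$ is at most
\[
 b_i+2+2^{-b_i}|r_i| .
\]
The number $b_i$ and the prediction $(\tilde B_Sy_J)_i$ involve only entries of $H$, and values $y_j$ from preceding classes, within distance $\max\{\rho_1,\rho_2\}$ of $i$. Induction over the classes proves (i) with $R=\chi\max\{\rho_1,\rho_2\}$.

\emph{Step 4: the length.} Let $y\trn H^{-1}y\le2N$. By \eqref{eq_cholesky} and \eqref{eq_diag},
\[
 \sum_ib_i\le\tfrac12\log\det H+2N,\qquad\sum_i4^{-b_i}(r_i^0)^2\le2N .
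\]
Put $r_S^1:=(B_S-\tilde B_S)y_J$. Since $|y|_2^2\le2\kappa N$, we obtain
\[
 |r^1|_2^2\le\chi\cdot\frac{\kappa^2}{2\kappa^3\chi}\cdot2\kappa N=N .
\]
Now $|r_i|\le|r_i^0|+|r_i^1|+\frac12$, so the Cauchy--Schwarz inequality yields
\[
 \sum_i2^{-b_i}|r_i|\le\bigl(\sqrt2+1+\tfrac12\bigr)N\le3N .
\]
This proves (ii). The bound on the number of operations follows, since all matrices used by the code have boundedly many nonzero entries per row.
\end{proof}

\section{The data-rate theorem}\label{sec_main}

In the first three subsections, $\phi$ is a single $(D,L)$-sparse system and $T\ge1$ is an arbitrary integer.

\subsection{The lower bound}

\begin{theorem}\label{thm_lower}
If the system is observable with rate $c$ and gain $G$, then
\[
 c\ge h_T(\phi)-\frac{\log(5G)}T .
\]
\end{theorem}

\begin{proof}
Let $a$ be an interior point of $K$, and put $\hat x(0)=a$ and $A=A_T(a)$. For small $\delta$, every point of $a+\delta[-1,1]^N$ is an admissible initial state. The estimate $\hat x(T)$ takes at most $2^{cNT}$ values, and $\phi^T(a+\delta u)=\phi^T(a)+\delta Au+o(\delta)$ uniformly in $u\in[-1,1]^N$. Hence $A[-1,1]^N$ is covered by at most $2^{cNT}$ Euclidean balls of radius $2G\sqrt N$.

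Let $k$ be the number of singular values of $A$ that exceed $1$. We may assume $k\ge1$. Let $X$ and $Y$ be the $N\times k$ matrices of the corresponding left and right singular vectors, so that $X\trn A=\Diag(\alpha_1,\ldots,\alpha_k)Y\trn$. The volume of the zonotope $Y\trn[-1,1]^N$ is $2^k$ times the sum of the moduli of the $k\times k$ minors of $Y$. The squares of these minors add up to $1$, so the volume is at least $2^k$. Thus $X\trn A[-1,1]^N\subset\R^k$ has volume at least $2^k\omega(A)$.

The unit ball of $\R^k$ has volume at most $(2\pi\rme/k)^{k/2}$. Applying $X\trn$ to the covering gives
\[
 \omega(A)\le2^{cNT}\Bigl(\frac{2\pi\rme G^2N}k\Bigr)^{k/2}\le2^{cNT}(2\pi\rme G^2)^{N/2}\le2^{cNT}(5G)^N,
\]
because the second expression increases with $k$ for $k\le N$. The interior of $K$ is dense in $K$, and the claim follows.
\end{proof}

\subsection{Construction of a local observer}

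\begin{theorem}\label{thm_upper}
There is an $R=R(T,D,L)$ such that, whenever
\[
 c\ge h_T(\phi)+\frac8T\qquad\text{and}\qquad0<\delta\le\frac1{32L^{3T}},
\]
the system has a local observer with rate $c$, period $T$, radius $R$ and gain $9L^{3T}$ at accuracy $\delta$. In each period, the decoder uses at most $C(T,D,L)N$ arithmetic operations and evaluations of components of $\phi$ and $\rmD\phi$.
\end{theorem}

\begin{proof}
Put $\Delta:=8L^T\delta$, so that $L^{2T}\Delta\le\frac14$. We construct $\xi^k$ such that
\begin{equation}\label{eq_induction}
 |x(kT)-\xi^k|_\infty\le\Delta
\end{equation}
and $\xi^k$ is known to all parties by time $(k+1)T$. This holds for $k=0$. Assume it for some $k$.

At time $(k+1)T$, node $i$ obtains a measurement $z_i$ and computes the integer $y_i$ nearest to $(z_i-\phi^T(\xi^k)_i)/\Delta$. We define
\[
 \xi^{k+1}:=\phi^T(\xi^k)+\Delta y .
\]
Its error is at most $\Delta/2+\delta\le\Delta$, which is \eqref{eq_induction} for $k+1$. It remains to transmit $y$ in $T$ steps.

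Let $A:=A_T(\xi^k)$ and $u:=(x(kT)-\xi^k)/\Delta$, and write $y=Au+e$. Then $|u|_\infty\le1$. The vector $e$ has three sources. Rounding contributes at most $\frac12$ to each coordinate. The disturbances and the measurement error contribute at most $2L^T\delta/\Delta=\frac14$. By \eqref{eq_bounds}, the linearization error contributes at most $L^{2T}\Delta\le\frac14$. Hence $|e|_\infty\le1$.

Put $H:=I+AA\trn$. This matrix has range $2T$, and $I\le H\le(1+L^{2T})I$. Furthermore,
\[
 y\trn H^{-1}y=\min\bigl\{|u'|_2^2+|e'|_2^2:Au'+e'=y\bigr\}\le2N .
\]
The nodes send the words from Lemma \ref{lem_coding}. We have $x(kT)\in K$ and $\|A-A_T(x(kT))\|_2\le\frac14$. By \eqref{eq_omega_det} and \eqref{eq_omega_lip}, the total length is at most
\[
 \log\omega(A_T(x(kT)))+\tfrac N2+\tfrac N2+7N\le N(Th_T+8)\le cNT .
\]
It is an integer, so the words fit into one period. They can be parsed because the codes are prefix-free and $H$ is known. Locality and the operation count follow from Lemma \ref{lem_coding}, since $\phi^T$ and $A_T$ involve only variables within distance $T$.

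Finally, $\hat x(t)$ is obtained by propagating some $\xi^k$ for fewer than $2T$ steps. Its error is at most $L^{2T}(\Delta+\delta)\le9L^{3T}\delta$.
\end{proof}

Combining the two theorems shows that, for a fixed loss in the rate, locality costs only a power of the gain.

\begin{corollary}
Suppose that the system is observable with rate $c$ and gain $G$, and let $\ep>0$. Put $T=\lceil(8+\log(5G))/\ep\rceil$. Then for every $\delta\le1/(32L^{3T})$ it has a local observer with rate $c+\ep$ and gain
\[
 9L^{3T}\le C(\ep,L)\,G^{3\log L/\ep}.
\]
The radius depends only on $\ep$, $G$, $D$ and $L$.
\end{corollary}

\subsection{Construction of a local metric}

\begin{theorem}\label{thm_metric}
The following holds:
\begin{enumerate}
\item[(i)] Every metric with $I\le P\le\kappa I$ satisfies $\Sigma(P)/N\ge h_T(\phi)-(\log\kappa)/(2T)$.
\item[(ii)] There are an $R=R(T,L)$ and an $R$-local metric $P$ with $I\le P\le2L^{2T^2}I$ and
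\[
 \frac{\Sigma(P)}N\le h_T(\phi)+\frac{1+\log L}T .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The matrix $P(\phi^T(x))^{\frac12}A_T(x)P(x)^{-\frac12}$ is a product of $T$ matrices, each with $\log\omega\le\Sigma(P)$. Since $\omega(P^{-\frac12})=1$ and $\omega(P^{\frac12})\le\kappa^{N/2}$, we get $\log\omega(A_T(x))\le T\Sigma(P)+\frac N2\log\kappa$.

(ii) Put $Q_t:=\sum_{j=0}^tA_j\trn A_j$. These matrices increase with $t$, and
\[
 Q_0=I,\qquad Q_{t+1}(x)=I+A_1(x)\trn Q_t(\phi(x))A_1(x).
\]
With $s:=T^2$, define
\[
 P_0:=\Gamma(Q_0,\ldots,Q_{s-1}),\qquad P_1:=\Gamma(Q_1,\ldots,Q_s).
\]
Then $I\le P_0\le L^{2s}I$. Two applications of \eqref{eq_transformer} give
\[
 A_1(x)\trn P_0(\phi(x))A_1(x)\le P_1(x),\qquad P_0(x)\le P_1(x).
\]
By the first inequality, the squared singular values that enter $\Sigma^{P_0}(x)$ are bounded by the corresponding eigenvalues of $P_0^{-\frac12}P_1P_0^{-\frac12}$ at $x$. By the second, these eigenvalues are at least $1$. Therefore
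\begin{equation}\label{eq_telescope}
 \Sigma^{P_0}(x)\le\frac12\log\frac{\det P_1(x)}{\det P_0(x)}=\frac1{2s}\log\det Q_s(x).
\end{equation}

To estimate the right-hand side, put $W_k:=\sum_{j=0}^kA_{jT}\trn A_{jT}$. Then $Q_s\le L^{2T}W_T$. With $B=A_T(x)$ and $W=W_k(\phi^T(x))\ge I$, we have
\[
 \det W_{k+1}(x)=\det(I+B\trn WB)=\det W\cdot\det(W^{-1}+BB\trn)\le\det W\cdot\det(I+BB\trn).
\]
Induction and \eqref{eq_omega_det} give $\frac12\log\det Q_s\le NT\log L+T(NTh_T+\frac N2)$ on $K$. By \eqref{eq_telescope},
\begin{equation}\label{eq_P0}
 \frac{\Sigma(P_0)}N\le h_T+\frac{\frac12+\log L}T .
\end{equation}

It remains to localize $P_0$. Call a matrix function \emph{almost local} if it is bounded in $\|\cdot\|_2$ and, for each $\eta>0$, lies uniformly within $\eta$ of a continuous $R(\eta)$-local function. Here the bound and $R(\eta)$ may depend on $T$ and $L$, but not otherwise on the system. Sums and products of almost local functions are almost local. By the Weierstrass theorem, so is $f(M)$, if $M$ is symmetric and almost local with spectrum in a fixed compact interval on which $f$ is continuous. The $Q_t$ are local, and in \eqref{eq_geod} we only take powers of matrices with spectrum in $[L^{-2s},L^{2s}]$. Hence $P_0$ is almost local.

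Choose $\eta$ with $1+2\eta=2^{1/T}$. Take a local function within $\eta$ of $P_0$, symmetrize it and add $\eta I$. The result is a local metric with $P_0\le P\le2^{1/T}P_0$. Replacing $P_0$ by $P$ increases each singular value by a factor of at most $2^{1/(2T)}$. Together with \eqref{eq_P0}, this proves (ii).
\end{proof}

\subsection{Networks of unbounded size}

\begin{theorem}\label{thm_main}
Let $(\phi_m)$ be a sequence of $(D,L)$-sparse systems of dimensions $N_m$. Each of the following numbers equals $h_*$:
\begin{enumerate}
\item[(a)] The infimum of all $c$ for which there is a $G$ such that, for all large $m$, the system $\phi_m$ is observable with rate $c$ and gain $G$.
\item[(b)] The infimum of all $c$ for which there are $T,R,G$ and $\delta_*>0$ such that, for all large $m$ and all $\delta\in(0,\delta_*]$, the system $\phi_m$ has a local observer with rate $c$, period $T$, radius $R$ and gain $G$ at accuracy $\delta$.
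\item[(c)] The infimum of $\limsup_m\Sigma(P_m)/N_m$ over all $R,\kappa$ and all sequences of $R$-local metrics with $I\le P_m\le\kappa I$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $c$ is as in (a), Theorem \ref{thm_lower} gives $c\ge\limsup_mh_T(\phi_m)-\log(5G)/T$ for all $T$, and so $c\ge h_*$. Every $c$ as in (b) is as in (a), since a central coder can simulate the sensors. If $c>h_*$, there is a $T$ with $c\ge h_T(\phi_m)+8/T$ for all large $m$. By Theorem \ref{thm_upper}, $c$ is then as in (b). For (c), take $\limsup_m$ in both parts of Theorem \ref{thm_metric} and let $T\to\infty$.
\end{proof}

\begin{remark}\label{rem_convex}
By Theorem \ref{thm_metric}(i), the value in (c) is unchanged if we admit all sequences with $I\le P_m\le\kappa I$ that can be approximated by local ones, uniformly in $m$. The localization argument above shows that this larger class is closed under $\#_\theta$. The convexity inequality for $\Sigma^P(x)$ in \cite[Lem.~3.2]{KHG} extends to singular Jacobians by continuity. Thus $h_*$ is the value of a geodesically convex problem in the sense of that paper.
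\end{remark}

\section{Linear networks and robustness}\label{sec_linear}

In this section $\phi(x)=Ax$ and $K=\R^N$. Then $h_T(A)=\frac1{NT}\log\omega(A^T)$ and $h_{\res}(A)=\sum_i\log^+|\lambda_i(A)|$. If the head of the chain \eqref{eq_chain} receives the input $\ep x_N$, all eigenvalues move from $0$ to the circle of radius $2(\ep/2)^{1/N}$. We show that every gap between $h_{\res}/N$ and $h_*$ is closed by a small perturbation, and that short connections suffice.

\subsection{Minors with nearby deleted rows and columns}

For $U,W\subset V$ with $|U|=|W|$, let $M^{U,W}$ be the minor of $M$ obtained by deleting the rows in $U$ and the columns in $W$. By convention, $M^{V,V}=1$. We call the pair $(U,W)$ \emph{$R$-matchable} if some bijection from $W$ to $U$ moves each node by a distance of at most $R$.

\begin{lemma}\label{lem_minor}
For all $\Lambda\ge1$, $\beta\in(0,1)$ and $\ep>0$ there are $\eta>0$ and $R$ with the following property. If $M$ is a complex matrix of range $1$ on a connected graph, with $\|M\|_2\le\Lambda$, then some $R$-matchable pair satisfies
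\[
 \beta^{|U|}|M^{U,W}|\ge2^{-\ep N}\det(MM^*+\eta^2I)^{\frac12}.
\]
\end{lemma}

\begin{proof}
Let $\theta\in(0,1)$ and an integer $r\ge2$ be given; they are fixed at the end. Put $\gamma:=\beta\theta$, $\eta:=\beta\theta^2$ and $R:=6r$. The sum of $\theta^{2|U|}$ over all pairs is at most $(1+\theta)^{2N}$. Let $\mu$ be the maximum of $\gamma^{|U|}|M^{U,W}|$ over all pairs, attained at $(U_0,W_0)$. Then $0<\mu\le\Lambda^N$, and the Cauchy--Binet formula gives
\begin{equation}\label{eq_CB}
 \det(MM^*+\eta^2I)=\sum_{U,W}\eta^{2|U|}|M^{U,W}|^2\le(1+\theta)^{2N}\mu^2 .
\end{equation}
We claim that
\begin{equation}\label{eq_claim}
 \sum_{(U,W)\ R\text{-matchable}}\gamma^{2|U|}|M^{U,W}|^2\ \ge\ \mu^2\Bigl(\frac{\gamma^2}{(2r+1)\Lambda^2}\Bigr)^{N/r}.
\end{equation}

\emph{Step 1: labels.} Choose a maximal set of centers with mutual distances greater than $2r$, and number them $1,\ldots,q$. To each node $v$ assign a center $\ell(v)$ within distance $2r$. If $q=1$, every pair is $R$-matchable and \eqref{eq_claim} is clear. Otherwise, the balls of radius $r$ around the centers are disjoint and, by connectedness, have more than $r$ nodes each. Hence $q\le N/r$.

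Since $M^{U_0,W_0}\ne0$, there is a bijection $\pi:V\setminus W_0\to V\setminus U_0$ with $M_{\pi(j),j}\ne0$, and hence $d(j,\pi(j))\le1$. It decomposes $V$ into cycles and paths. A path $v_0\mapsto\cdots\mapsto v_n$, where $n\ge0$, meets $U_0$ exactly in $v_0$ and meets $W_0$ exactly in $v_n$.

We define a row label $f$ and a column label $g$ on $V$. On cycles, put $f=g=\ell$. On a path with $n=ar+b$, $0\le b<r$, put
\[
 f(v_t):=\ell\bigl(v_{r\min\{\lceil t/r\rceil,a\}}\bigr),\qquad g(v_t):=\ell\bigl(v_{r\lfloor t/r\rfloor}\bigr).
\]
Every node lies within distance $3r$ of both of its labels. For a pair $(U,W)$, define $e(U,W)\in\Z^q$ by
\[
 e_l(U,W):=|U\cap f^{-1}(l)|-|W\cap g^{-1}(l)| .
\]
If $e(U,W)=0$, we can match nodes with equal labels, so the pair is $R$-matchable.

Give weight $r$ to the rows in $U_0$ and the columns in $W_0$, and weight $1$ to all other rows and columns. On a path, the rows that take their label from $v_{jr}$ have total weight $r$ if $j<a$, and $r+b$ if $j=a$. The same is true of the columns. On a cycle, each node contributes one row and one column of weight $1$ to the same label. Thus every label has the same row weight and column weight, which means that
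\begin{equation}\label{eq_balance}
 (r-1)\,e(U_0,W_0)+e(V,V)=0 .
\end{equation}

\emph{Step 2: a stable polynomial.} For $t=(t_1,\ldots,t_q)$, put
\[
 p(t):=\det\bigl(M\,\Diag(t_{g(j)})M^*+\gamma^2\Diag(t_{f(i)})\bigr)
 =t^{\sigma}\sum_{U,W}\gamma^{2|U|}|M^{U,W}|^2\,t^{e(U,W)},
\]
where $\sigma_l:=|g^{-1}(l)|$ and the second equality is again the Cauchy--Binet formula. If all $t_l$ have positive imaginary part, the matrix has positive definite imaginary part and is invertible. So $p$ is stable in the sense of the appendix. Its degree in $t_l$ is at most $d_l:=|f^{-1}(l)|+|g^{-1}(l)|$. Since $\sum_ld_l=2N$,
\[
 \prod_l(d_l+1)\le(1+2N/q)^q\le(2r+1)^{N/r}.
\]

For positive $t$, the quotient $p(t)/t^\sigma$ is at least as large as each of the terms belonging to $(U_0,W_0)$ and $(V,V)$. It therefore dominates their geometric mean with weights $1-\frac1r$ and $\frac1r$. By \eqref{eq_balance}, the powers of $t$ cancel in this mean, and we get
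\[
 \frac{p(t)}{t^\sigma}\ge\mu^{2(1-1/r)}\gamma^{2N/r}\ge\mu^2(\gamma/\Lambda)^{2N/r}.
\]
Only $R$-matchable pairs contribute to the coefficient of $t^\sigma$. Hence Lemma \ref{lem_stable} yields \eqref{eq_claim}.

\emph{Step 3: choice of the constants.} The left-hand side of \eqref{eq_claim} is at most $(1+\theta)^{2N}$ times the maximum of $\beta^{2|U|}|M^{U,W}|^2$ over the $R$-matchable pairs. By \eqref{eq_CB}, this maximum is at least
\[
 (1+\theta)^{-4N}\Bigl(\frac{\gamma^2}{(2r+1)\Lambda^2}\Bigr)^{N/r}\det(MM^*+\eta^2I).
\]
It suffices to choose first $\theta$ small and then $r$ large.
\end{proof}

\subsection{The robust envelope of the classical rate}

\begin{theorem}\label{thm_robust}
For all $L\ge2$ and $\ep\in(0,1)$ there are integers $k,R,T$ with the following property. Let $A$ be a real matrix of range $1$ on any graph, with $\|A\|_2\le L$. Then there is a real matrix $E$ of range $R$, with at most $k$ nonzero entries in each row and each column, all of modulus at most $\ep/k$, such that
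\[
 \frac1N\sum_{i=1}^N\log^+|\lambda_i(A+E)|\ \ge\ h_T(A)-\ep .
\]
In particular, $\|E\|_2\le\ep$ and $\|E\|_\infty\le\ep$.
\end{theorem}

\begin{proof}
After multiplication by $N$, both sides are additive over connected components. We may therefore assume that the graph is connected. Put
\[
 k:=\lceil3/\ep\rceil,\qquad s:=\ep/k,\qquad\beta:=(s/6)^k .
\]
Take $\eta$ and $R$ from Lemma \ref{lem_minor} for $\Lambda=L+1$, this $\beta$, and $\ep/3$. Let $T$ be a multiple of $k$ with $\log(1+(L^2+1)/\eta^2)\le\ep T/3$. For $|z|=1$, write
\[
 M_z:=zI-A,\qquad\psi(z):=\tfrac12\log\det(M_zM_z^*+\eta^2I).
\]

\emph{Step 1: choice of frequencies.} Let $B$ be the matrix of the map
\[
 (v_0,\ldots,v_T)\mapsto(v_{t+1}-Av_t)_{0\le t<T},
\]
with block columns $B_0,\ldots,B_T$. The square matrix $(B_1,\ldots,B_T)$ has determinant $1$, and its inverse maps $-B_0$ to the block column with entries $A,A^2,\ldots,A^T$. Hence
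\[
 \det(BB\trn)=\det\sum_{t=0}^T(A^t)\trn A^t\ge\omega(A^T)^2 .
\]
The block circulant matrix $C:=(B_0+B_T,B_1,\ldots,B_{T-1})$ is unitarily similar to the direct sum of the $M_z$ with $z^T=1$. We have $BB\trn\le CC\trn+\eta^2I+Y$, where $Y:=B_0B_0\trn+B_TB_T\trn$ has rank at most $2N$ and norm at most $L^2+1$. Consequently,
\[
 NTh_T(A)\le\sum_{z^T=1}\psi(z)+N\log\bigl(1+(L^2+1)/\eta^2\bigr).
\]
The $T$-th roots of unity split into cosets of the $k$-th roots of unity. One coset $\{z_1,\ldots,z_k\}$ must satisfy
\begin{equation}\label{eq_coset}
 \frac1k\sum_{l=1}^k\psi(z_l)\ge N\Bigl(h_T(A)-\frac\ep3\Bigr).
\end{equation}

\emph{Step 2: the support of $E$.} For each $l$, Lemma \ref{lem_minor} provides an $R$-matchable pair with
\begin{equation}\label{eq_pairs}
 \log|M_{z_l}^{U_l,W_l}|+|U_l|\log\beta\ge\psi(z_l)-\ep N/3 .
\end{equation}
Let $\Omega_l\subset U_l\times W_l$ be a corresponding matching, and put $\Omega:=\bigcup_l\Omega_l$. Let $E$ have an entry $\tau_e\in[-s,s]$ at each position $e\in\Omega$, and zeros elsewhere. Every such matrix has the required form. The polynomial $F_l(\tau):=\det(M_{z_l}-E)$ is affine in each $\tau_e$, and its coefficient at $\prod_{e\in\Omega_l}\tau_e$ is $\pm M_{z_l}^{U_l,W_l}$.

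\emph{Step 3: the entries of $E$.} Let $u$ be uniformly distributed on $[-s,s]$. For every complex $w$ we have $\mathbb E\log|u-w|\ge\mathbb E\log|u|=\log(s/\rme)$. If $|w|\ge2$, we also have $|u-w|\ge|w|/2$. It follows that
\[
 \mathbb E\log|au+b|\ge\log\max\{|a|,|b|\}+\log(s/6)
\]
for all complex $a,b$. Let the $\tau_e$ be independent copies of $u$. Applying the inequality to one variable after another gives
\[
 \mathbb E\log|F_l(\tau)|\ge\log|M_{z_l}^{U_l,W_l}|+|\Omega|\log(s/6).
\]
We sum over $l$ and use $|\Omega|\le\sum_l|U_l|$, the definition of $\beta$, \eqref{eq_pairs} and \eqref{eq_coset}. This shows that, for some choice of $\tau$,
\[
 \frac1k\sum_{l=1}^k\log|\det(z_lI-A-E)|\ge N\Bigl(h_T(A)-\frac{2\ep}3\Bigr).
\]
For every complex $\lambda$ we have $\prod_l|z_l-\lambda|=|z_1^k-\lambda^k|\le2\max\{1,|\lambda|\}^k$. So the left-hand side is at most $\sum_i\log^+|\lambda_i(A+E)|+N/k$. Since $1/k\le\ep/3$, the proof is complete.
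\end{proof}

\begin{corollary}\label{cor_linear}
Let $(A_m)$ be a sequence of linear $(D,L)$-sparse systems.
\begin{enumerate}
\item[(i)] We have
\[
 h_*=\lim_{\ep\to0}\ \limsup_{m\to\infty}\ \sup_{\|E\|_2\le\ep}\frac{h_{\res}(A_m+E)}{N_m}.
\]
The same holds if $E$ is restricted to the sparse matrices of range $R(\ep,L)$ described in Theorem \ref{thm_robust}.
\item[(ii)] Let $a$ be an element of a $\mathrm{II}_1$ factor with trace $\tau$. Suppose that the normalized trace of every word in $A_m,A_m\trn$ converges to the trace of the same word in $a,a^*$. Then
\[
 h_*=\int\log^+|\lambda|\,\rmd\mu_a(\lambda),
\]
where $\mu_a$ is the Brown measure of $a$, that is, the probability measure with $\int\log|z-\lambda|\,\rmd\mu_a(\lambda)=\tau(\log|z-a|)$ for all complex $z$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Theorem \ref{thm_robust} gives the lower bound $h_*-\ep$, since $\limsup_mh_T(A_m)\ge h_*$ for every $T$. Conversely, \eqref{eq_omega_lip} shows that for $\|E\|_2\le\ep\le1$ and every $T$,
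\[
 h_{\res}(A_m+E)/N_m\le h_T(A_m+E)\le h_T(A_m)+2(L+1)^T\ep .
\]
Let $m\to\infty$, then $\ep\to0$, and then $T\to\infty$.

(ii) By polynomial approximation, $h_T(A_m)\to\tau(\log^+a_T)$ with $a_T:=((a^*)^Ta^T)^{1/(2T)}$. Haagerup and Schultz \cite[Thm.~8.1]{HS} proved that $a_T$ converges strongly to a positive operator whose distribution is the image of $\mu_a$ under $\lambda\mapsto|\lambda|$. The $a_T$ are uniformly bounded, so the formula follows.
\end{proof}

\section{Examples}\label{sec_examples}

We return to nonlinear systems. The following lemma replaces the $N$-dimensional maximization in $h_T$ by independent small ones.

\begin{lemma}\label{lem_split}
Let $V$ be partitioned into sets $V_l$, and assume that $K=\prod_lK_l$ with $K_l\subset\R^{V_l}$. Let $V_l^\circ\subset V_l$ be such that the map $\Phi_l:=(\phi_i^T)_{i\in V_l^\circ}$ depends only on the variables in $V_l$. If $\sum_l|V_l^\circ|\ge(1-\theta)N$, then
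\[
 0\le h_T(\phi)-\frac1{NT}\sum_l\sup_{K_l}\log\omega(\rmD\Phi_l)\le\theta\log L .
\]
\end{lemma}

\begin{proof}
Delete from $A_T(x)$ the at most $\theta N$ rows outside $\bigcup_lV_l^\circ$. By interlacing of singular values, each deletion lowers $\log\omega$ by an amount between $0$ and $T\log L$. The remaining matrix is block diagonal with blocks $\rmD\Phi_l$, and these blocks depend on disjoint sets of variables.
\end{proof}

\subsection{Planar networks}

Let the graph be planar and $K=[-1,1]^N$. For each $\theta'>0$, one can remove at most $\theta'N$ nodes so that the remaining components have sizes bounded in terms of $\theta'$ \cite{LT}. Take these components and the removed nodes as the parts $V_l$. Let $V_l^\circ$ consist of the nodes of $V_l$ at distance greater than $T$ from all removed nodes. Then Lemma \ref{lem_split} applies with $\theta=(D+1)^T\theta'$. Each of the small maximization problems has bounded dimension and, by \eqref{eq_omega_lip} and \eqref{eq_bounds}, a bounded Lipschitz constant.

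\medskip\noindent{\bf Conclusion:} For fixed $T,D,L$ and $\ep$, a grid search determines $h_T$ up to an error $\ep$ with $O(N)$ evaluations of bounded size. Thus the bounds of Theorems \ref{thm_lower} and \ref{thm_upper} can be evaluated without searching the full state space.

\subsection{Homogeneous lattices}

Let $\phi_m$ be a $(D,L)$-sparse system on the box $\{1,\ldots,m\}^\nu$. Each site carries $n$ variables with values in a fixed set $K_0\subset\R^n$, and $K$ is the product of these sets. Every site that is not on the boundary of the box is updated by one fixed function of its own state and the states of its $2\nu$ nearest neighbors. The rules at the boundary sites are arbitrary, so periodic boundary conditions are included.

\begin{theorem}\label{thm_lattice}
The limit $h_T^\infty:=\lim_mh_T(\phi_m)$ exists and does not depend on the boundary rules. Hence neither does $h_*$. Moreover,
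\begin{equation}\label{eq_finite_size}
 |h_T(\phi_m)-h_T^\infty|\le\frac{2\nu T\log L}m .
\end{equation}
If $\phi_m$ is observable with rate $c<h_*$ and gain $G$, then
\[
 \log(5G)\ge\frac{h_*-c}2\Bigl\lfloor\frac{(h_*-c)\,m}{4\nu\log L}\Bigr\rfloor .
\]
\end{theorem}

\begin{proof}
In a box of side $m$, call a site inner if all its coordinates lie in $[T+1,m-T]$. The other sites form a fraction of at most $2\nu T/m$. The map $\Phi$ that gives the states of the inner sites after $T$ steps depends only on the variables in the box and does not involve the boundary rules. Put
\[
 \beta_m:=\frac{\sup\log\omega(\rmD\Phi)}{nm^\nu T},\qquad J_m:=\Bigl[\beta_m,\ \beta_m+\frac{2\nu T\log L}m\Bigr].
\]
Lemma \ref{lem_split} with a single part gives $h_T(\phi_m)\in J_m$.

Now partition a box of side $m'$ into $\lfloor m'/m\rfloor^\nu$ boxes of side $m$ and a remainder, for which we take $V_l^\circ=\emptyset$. The same lemma shows that all limit points of $h_T(\phi_{m'})$ as $m'\to\infty$ lie in $J_m$. These intervals do not depend on the boundary rules, and their lengths tend to zero. This proves the first assertions and \eqref{eq_finite_size}.

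For the last assertion, let $T$ be the integer part in the statement. We may assume $T\ge1$. Since $h_T^\infty\ge h_*$, inequality \eqref{eq_finite_size} gives $h_T(\phi_m)-c\ge(h_*-c)/2$. Now apply Theorem \ref{thm_lower}.
\end{proof}

\noindent{\bf Conclusion:} On a homogeneous lattice, the optimal gain stays bounded as $m\to\infty$ at every rate above $h_*$. At every rate below $h_*$, it grows at least exponentially in $m$.

\subsection{An open flow of logistic maps}

Consider the one-way coupled lattice (cf.~\cite{DK})
\[
 x_i(t+1)=(1-\gamma)f(x_i(t))+\gamma f(x_{i-1}(t)),\quad i=1,\ldots,m,\qquad f(x)=1-2x^2,
\]
on $K=[-1,1]^m$, with the fixed inlet $x_0\equiv-1$ and with $\frac34<\gamma<1$. We modify $f$ outside a neighborhood of $[-1,1]$ so that its first two derivatives are bounded.

On $K$ we have $|f'|\le4$. In the norm $\max_i\lambda^{-i}|x_i|$, the Jacobian has norm at most $4(1-\gamma)+4\gamma/\lambda$, which is less than $1$ for large $\lambda$. Hence $h_{\res}=0$ for every $m$.

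By Theorem \ref{thm_lattice}, we may compute $h_*$ on a ring. There the Jacobian is $W\Diag(f'(x_i))$ with a circulant matrix $W$, and so $h_T\le h_1\le\frac1m\log\omega(4W)$. At the fixed point $(-1,\ldots,-1)$ the Jacobian is the normal matrix $4W$. Thus equality holds for all $T$, and
\[
 h_*=\frac1{2\pi}\int_0^{2\pi}\log^+\bigl|4(1-\gamma)+4\gamma\rme^{\mathrm i\theta}\bigr|\,\rmd\theta=\log(4\gamma).
\]
The last equality is Jensen's formula, since the modulus always exceeds $1$.

For the open chain, the rows $T+1,\ldots,m$ and the columns $1,\ldots,m-T$ of $A_T$ at the same fixed point form a triangular matrix with diagonal entries $(4\gamma)^T$. Hence $h_T\ge(1-T/m)\log(4\gamma)$. For $\gamma=0.8$, $m=1000$ and $c=1$, Theorem \ref{thm_lower} with $T=200$ gives $G>10^{19}$.

\medskip\noindent{\bf Conclusion:} The restoration entropy of this system is zero for every length. For $\gamma=0.8$, the critical rate for a gain independent of the length is $\log3.2\approx1.68$ bits per site and step.

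\section{Conclusions and future work}\label{sec_future}

For sparse discrete-time systems, we have determined the data rate at which the quality of observation can be made independent of the size of the network. Local observers and local metrics approach this rate on every graph of bounded degree. Several questions remain open:
\begin{itemize}
\item Our constants do not depend on $N$, but they are large. The gain in Theorem \ref{thm_upper} is exponential in $T$, and the radius from Lemma \ref{lem_coding} grows faster still. The best possible dependence is not known to us.
\item The sensors overhear the channel and share it through words of variable length. With private channels of fixed capacity, the answer may depend on the geometry of the graph.
\item Theorem \ref{thm_robust} is proved for linear networks only. In nonlinear networks, long transients also contribute to $h_*$, and we do not expect the statement to carry over unchanged.
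\item Remark \ref{rem_convex} suggests running the subgradient algorithm of \cite{KHG} on local metrics. This requires a truncation after each step, whose effect on convergence we have not analyzed.
\end{itemize}

\appendix
\section{A lemma on stable polynomials}

A polynomial in $t_1,\ldots,t_q$ is \emph{stable} if it has no zero at which all $t_l$ have positive imaginary part. By the theorems of Gauss--Lucas and Hurwitz, taking a partial derivative or fixing a variable at a real value turns a stable polynomial into a stable polynomial or zero \cite[Lem.~2.4]{Wag}. The next lemma is a simple form of Gurvits' argument \cite{Gur}.

\begin{lemma}\label{lem_stable}
Let $p$ be a stable polynomial with nonnegative coefficients and with degree at most $d_l$ in $t_l$. For every multi-index $\sigma$, the coefficient of $t^\sigma$ in $p$ is at least
\[
 \prod_{l=1}^q\frac1{d_l+1}\cdot\inf_{t_1,\ldots,t_q>0}\frac{p(t)}{t^\sigma}.
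\]
\end{lemma}

\begin{proof}
Let first $q=1$ and $p(t)=\sum_jc_jt^j$. All zeros of $p$ are real and nonpositive. Hence the indices with $c_j>0$ form an interval, and $\log c_j$ is concave on it by Newton's inequalities. If $c_\sigma>0$, there is thus a $t>0$ for which $c_\sigma t^\sigma$ is the largest term, and then $p(t)\le(d_1+1)c_\sigma t^\sigma$. If $c_\sigma=0$, all terms lie on one side of $\sigma$, and the infimum is zero.

For $q>1$, let $p'(t_1,\ldots,t_{q-1})$ be the coefficient of $t_q^{\sigma_q}$. For positive $t_1,\ldots,t_{q-1}$, the first case gives
\[
 p'(t_1,\ldots,t_{q-1})\ge\frac1{d_q+1}\inf_{t_q>0}\frac{p(t)}{t_q^{\sigma_q}} .
\]
If $p'=0$, the infimum in the statement vanishes. Otherwise $p'$ is stable, and the claim follows by induction on $q$.
\end{proof}

\end{document}
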